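# Who should help whom in an asymmetric loss system with prolonged non-dedicated service

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xie and Zhu [1] compared three flexibility designs for two servers that work more slowly on each other's customers. With more servers, one must also decide which idle server receives a redirected customer. We study this question in a loss system with one dedicated server per customer type, exponential service times and a common prolonged coefficient.

Suppose that nobody may be rejected while a server is idle. We show that the number of lost customers is stochastically minimized by using the dedicated server if possible, and otherwise the idle server with the least demand of its own. This holds for any number of servers, any degree of prolongation and arbitrary arrival times with independently drawn types.

For Poisson arrivals with rejection allowed, we give explicit ranges in which no, partial or full flexibility is optimal among all dynamic policies. For all parameters, an explicit static design is within a square-root term of the optimal throughput.

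## 1. Introduction

Hospital data show that patients placed in the ward of another specialty stay longer [2]. A redirected patient therefore holds a bed for a long time and may force later patients of that ward to be redirected in turn. This raises the question of which ward should take the patient when several are able to.

Chen, Xie and Zhu [1] describe the prolonged stay by a loss model with two servers. They order the throughputs of the independent, partial flexibility and full flexibility systems. In their partial flexibility system the lighter server helps the busier one, and this direction is part of the definition. Since a redirected customer has only one place to go, no routing decision arises. With three or more servers, even the full flexibility system is undefined until a routing rule is chosen.

Routing in loss systems is well understood when the service rate depends on the server alone. The fastest idle server should be used [3], and Ross [4] extended this to certain random eligibility constraints with arbitrary arrival times. Rates depending on both the customer and the server were treated for two servers in [5], and in light and heavy traffic in [6]. The idea of sparing a server that faces high demand of its own goes back at least to [7]. Partial pooling between two loss systems is studied in [8]. None of these works determines the routing in the model of [1] with $n$ servers at a general load. In that model all non-dedicated servers are equally slow for the present customer, and they differ only in the future customers who would be displaced.

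Our main contribution is an exact solution of this routing problem when customers must be admitted whenever a server is idle (Theorem 7). To our knowledge, the result is new already for three servers. The optimal rule uses only the ranking of the arrival rates. The choice can be decisive: in one family of three-server systems, this rule loses a vanishing fraction of the customers, while random routing loses almost all of them (Proposition 2).

We then allow rejection and compare static designs with all dynamic policies under Poisson arrivals (Theorem 10). Both explicit thresholds of [1] extend to $n$ servers and to this larger class of competitors. Between the thresholds we find the exact optimum on an explicit subinterval, and elsewhere we bound the gap.

## 2. Problem description and model formulation

There are $n\ge2$ servers, $n$ customer types and no waiting room. The types arrive in independent Poisson streams with rates
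$$\rho_1\ge\rho_2\ge\dots\ge\rho_n\ge0,\qquad \rho_1>0 .$$
Service times are independent and exponential. A Type $j$ customer is served at rate $1$ by Server $j$ and at rate $\gamma\in(0,1]$ by any other server. Following [1], we call $\gamma$ the *prolonged coefficient*. We write
$$\Lambda=\sum_j\rho_j,\qquad b_j=\frac{\rho_j}{\rho_j+1},\qquad C=\sum_j\max(b_j,\gamma).$$
A server is in state $0$ (idle), $D$ (dedicated service) or $S$ (slow, non-dedicated service).

A *policy* either rejects an arriving customer or assigns it to an idle server, where it stays until its service ends. The decision may use the past and independent randomization. The *throughput* is the long-run expected rate of admissions, and $T^*$ is its maximum over all policies. The state space is finite and the empty state is always reachable, so a stationary policy attains the maximum [9, Chapters 8 and 11]. The same is true when the available actions are restricted.

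A *design with helper set* $H\subseteq\{1,\dots,n\}$ sends each customer to its dedicated server if that server is idle. Otherwise a routing rule selects an idle server of $H$, and the customer is lost if there is none. The *independent system* has $H=\emptyset$, and the *full flexibility system* has $H=\{1,\dots,n\}$.

The *least-demanded-first* (LDF) rule uses the dedicated server if it is idle, and otherwise the idle helper with the largest index. We denote by $T_m$ the throughput of LDF with helper set
$$H_m=\{n-m+1,\dots,n\}.$$
For $n=2$ and $(\rho_1,\rho_2)=(\rho,k\rho)$, the numbers $T_0,T_1,T_2$ are the throughputs $T_{is},T_{ps},T_{fs}$ of [1].

We first examine small systems and the symmetric system, and then turn to general parameters. Proofs that are not immediate are in the appendices.

## 3. Two and three servers

With two servers, a policy may base an admission on the kind of customer currently in service. This can already improve on all three designs of [1].

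**Proposition 1.** *Let $n=2$, $\rho_1=1$, $\rho_2=k$ and $\gamma=3/7$. Modify the partial flexibility system so that a Type 2 customer may enter Server 1 exactly when the state is $(0,D)$. For all sufficiently small $k>0$, this policy has throughput strictly greater than $\max(T_0,T_1,T_2)$.*

Hence the designs $H_m$ cannot be exactly optimal for all parameters. With three servers the routing decision appears, and its effect can be as large as possible.

**Proposition 2.** *Consider the full flexibility system with $n=3$, $\rho_1=\rho_2=\varepsilon^5$, $\rho_3=0$ and $\gamma=\varepsilon^8$. As $\varepsilon\to0$, the fraction of lost customers tends to $0$ under LDF. It tends to $1$ if redirected customers choose an idle server uniformly at random.*

## 4. Symmetric system

We begin with two lemmas that hold for arbitrary arrival rates. The first shows that time spent on non-dedicated customers earns $\gamma$ in place of $b_j$.

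**Lemma 3.** *Under a stationary policy, let $s_j$ be the stationary probability that Server $j$ is in state $S$. The throughput satisfies*
$$T\le\sum_j\big[b_j+(\gamma-b_j)s_j\big],$$
*with equality if every customer who finds its dedicated server idle enters it. In particular, $T^*\le\min(\Lambda,C)$.*

This does not settle the admission problem, because a decision at one server changes $s_j$ at the others. The second lemma accounts for that interaction. Its method, bounding differences of the value function, is familiar from the study of preferred classes in loss systems [10].

**Lemma 4.** *Fix $H$. Among the policies in which only servers of $H$ take non-dedicated customers, there is an optimal stationary policy such that*

1. *every customer who finds its dedicated server idle enters it;*
2. *no customer is rejected while a server $j\in H$ with $b_j\le\gamma$ is idle.*

In a symmetric full flexibility system, the numbers of servers in states $D$ and $S$ form a Markov chain that does not depend on the routing rule. The two lemmas therefore give the following result.

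**Proposition 5.** *Let $\rho_1=\dots=\rho_n=\rho$. The independent system is optimal among all policies for $\gamma\le\frac{\rho}{\rho+1}$, and the full flexibility system is optimal among all policies for $\gamma\ge\frac{\rho}{\rho+1}$.*

Thus the all-or-nothing choice found in [1] for two symmetric servers persists for every $n$, with the same threshold.

## 5. The general optimal routing rule

We now allow asymmetry. Suppose that a redirected customer can be placed at a heavily demanded server or at a lightly demanded one. Listing the heavily demanded server first, we wish to show that $(0,S)$ is better than $(S,0)$.

The usual argument exchanges the roles of the two servers. After a dedicated arrival, it compares $(D,S)$ with $(S,D)$. If the slow service happens to end first, it must compare $(D,0)$ with $(0,D)$. The supposedly better system now has the wrong server busy, and the argument breaks down.

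We avoid this by proving more. Let $D$ and $S$ also denote exponential times with rates $1$ and $\gamma$. We show that $(0,\tau+S)$ is better than $(\tau+S,0)$ for every deterministic delay $\tau\ge0$. Such delayed services do not occur in the model, but they allow the induction to close, by the next lemma. It is a variant of the bivariate characterization of the likelihood ratio order [11], with the pointwise hypothesis replaced by an averaged one.

**Lemma 6.** *Let $\Delta$ be bounded and measurable on $[0,\infty)^2$, with $\Delta(u,w)=-\Delta(w,u)$. Suppose that*
$$\mathbb E\,\Delta(u,v+S)\ge0\qquad\text{for all }0\le u\le v .$$
*Then $\mathbb E\,\Delta(G,\tau+S)\ge0$ for every $\tau\ge0$ and every exponential $G$ that is independent of $S$ and has rate at least $\gamma$.*

The routing theorem does not need Poisson arrivals. It also allows customers of Type $0$, who are served at rate $\gamma$ everywhere. We call a policy *non-rejecting* if it admits every customer who finds some server idle. Such a policy need not use the dedicated server.

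**Theorem 7 (Optimal routing).** *Let $\gamma\in(0,1]$ and $n\ge1$. Customers arrive at fixed times $t_1<\dots<t_R$. Their types are independent, and customer $r$ has Type $j\in\{0,\dots,n\}$ with probability $p_{r,j}$, where*
$$p_{r,1}\ge p_{r,2}\ge\dots\ge p_{r,n}.$$
*Let $K_r$ be the number of busy servers found by customer $r$. For every initial state and every coordinatewise nondecreasing function $\varphi$, full flexibility with the LDF rule minimizes*
$$\mathbb E\,\varphi(K_1,\dots,K_R)$$
*among all non-rejecting policies. In particular, it stochastically minimizes the number $\sum_r\mathbf 1\{K_r=n\}$ of lost customers.*

The rule does not depend on $\gamma$, on the arrival times or on the horizon. Demand may vary over time as long as its ranking is unchanged. By treating the overflow from non-helpers as Type 0, we also obtain the optimal routing under partial flexibility.

**Corollary 8.** *In the model of Section 2, for every $H$ and every $\gamma\in(0,1]$, LDF maximizes the throughput among all designs with helper set $H$.*

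## 6. The general optimal level of flexibility

We return to Poisson arrivals and allow rejection. Lemma 3 suggests that Server $j$ should help when $b_j\le\gamma$. We compare this design with the bound $\min(\Lambda,C)$, in the spirit of the guarantees for static admission rules in [12]. An additional difficulty here is that the helpers receive overflow streams, which are not Poisson.

**Lemma 9.** *Let $m=\#\{j:b_j\le\gamma\}$. Then $(\Lambda-T_m)(C-T_m)\le\gamma T_m$.*

Combining the admission and routing results gives the following theorem.

**Theorem 10 (Flexibility designs against all policies).** *In the model of Section 2:*

1. *The independent system is optimal if and only if $\gamma\le b_n$.*
2. *The design whose only helper is Server $n$ is optimal if $b_n\le\gamma\le\sqrt{b_{n-1}b_n}$.*
3. *The full flexibility system with the LDF rule is optimal if $\gamma\ge b_1$.*
4. *For any $\gamma$, let $m=\#\{j:b_j\le\gamma\}$. Then $T_m$ is the largest throughput of any policy in which only servers of $H_m$ take non-dedicated customers, and*
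$$0\le T^*-T_m\le\sqrt{\gamma T_m}.$$

For two servers, $b_2=\frac{k\rho}{k\rho+1}$ and $b_1=\frac{\rho}{\rho+1}$ are the two explicit thresholds of [1]. Part 2 adds an explicit interval on which their partial flexibility system is optimal among all policies. By Proposition 5 and part 1, the bound in part 3 cannot be replaced by a smaller function of $\rho_1$ and $n$. Since $T_m\ge\sum_jb_j$, the relative gap in part 4 is $O(n^{-1/2})$, uniformly in $\gamma$, when the arrival rates are bounded away from zero.

For $b_n<\gamma<b_1$ outside the range of part 2, we have not determined the exact optimal policy. Nor have we proved that LDF remains the best routing there when it is combined with optimal rejection. The results nevertheless give a simple prescription: let a server help when its stand-alone utilization is at most $\gamma$, and call on the helpers in increasing order of their own demand.

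## Appendix A. Proof of Proposition 1

Let $\delta(x)$ be the total service rate in state $x\in\{0,D,S\}^2$. A stationary policy with generator $Q$ has a single recurrent class. Hence the equations $\delta+Qu=T\mathbf 1$ and $u(0,0)=0$ have a unique solution $(T,u)$, and $T$ is the throughput. If a second policy has generator $Q'$, stationary law $\pi'$ and throughput $T'$, then
$$T'-T=\pi'(Q'-Q)u. \tag{A.1}$$

At $k=0$, the partial flexibility system, the modified policy and the full flexibility system have the same generator. Substitution into the nine equations shows that $T=86/121$ and that $121u(x_1,x_2)$ takes the following values.

| | $x_2=0$ | $x_2=D$ | $x_2=S$ |
|---|---|---|---|
| $x_1=0$ | $0$ | $104$ | $72$ |
| $x_1=D$ | $86$ | $173$ | $137$ |
| $x_1=S$ | $946/39$ | $21251/195$ | $2683/39$ |

Thus $u(S,D)>u(0,D)$ and $u(S,S)<u(0,S)$. By continuity, both inequalities hold for each of the three policies when $k>0$ is small.

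The modified policy adds the transition $(0,D)\to(S,D)$ to partial flexibility. Full flexibility further adds $(0,S)\to(S,S)$. Both starting states have positive stationary probability for $k>0$. By (A.1), the first addition strictly raises the throughput and the second strictly lowers it. Finally, $T_0\to1/2<86/121$ as $k\to0$. ∎

## Appendix B. Proof of Proposition 2

Write $\rho=\varepsilon^5$ and work in stationarity. Let $J$ be the number of Servers 1 and 2 in state $S$, and put $\pi_i=\mathbb P(J=i)$. Let $B$ be the event that one of these two servers is in state $D$ and the other is idle. Under either rule, flow balance gives
$$\mathbb P(x_j=D)\le\rho\quad(j=1,2),\qquad 2\,\mathbb P(x_1=x_2=D)=\rho\,\mathbb P(B)\le2\rho^2 .$$

*Random routing.* Balancing the flows between the levels of $J$, and into and out of $B$, gives
$$2\gamma\pi_2\ge\tfrac\rho2(\pi_1-2\rho),\qquad \gamma\pi_1\ge\tfrac\rho2\,\mathbb P(B),\qquad (1+2\rho)\,\mathbb P(B)\ge2\rho\,\mathbb P(x_1=x_2=0).$$
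These yield in turn $\pi_1=O(\varepsilon^3)$, $\mathbb P(B)=O(\varepsilon^6)$ and $\mathbb P(x_1=x_2=0)=O(\varepsilon)$. Hence $\pi_2\to1$. The throughput is at most $2\rho(1-\pi_2)+3\gamma=o(\rho)$, while the arrival rate is $2\rho$.

*LDF.* Let $B'=B\cap\{x_3=S\}$ and $\sigma=\mathbb P(J=0,\ x_3=S)$. Flow balance gives
$$\gamma\pi_1=\rho\,\mathbb P(B'),\qquad 2\gamma\pi_2\le\rho\pi_1,\qquad \gamma\sigma\le2\rho^2+\gamma\pi_1 .$$
The set $B'$ is left at rate at least $1$. The flow into it from $(0,0,S)$ is at most $2\rho\sigma$. The other inflows come from $B\setminus B'$, from $(D,D,S)$, and from $\{(D,S,S),(S,D,S)\}$, and each is at most $2\rho^2$. Therefore $\mathbb P(B')\le2\rho\sigma+6\rho^2$, and
$$\gamma\pi_1\le4\rho^4/\gamma+2\rho^2\pi_1+6\rho^3 .$$
It follows that $\pi_1=O(\varepsilon^4)$ and $\pi_2=O(\varepsilon)$. Since Poisson arrivals see time averages, the lost fraction is at most $\pi_1+\pi_2+\rho^2\to0$. ∎

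## Appendix C. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $d_j$ be the stationary probability that Server $j$ is in state $D$. Flow balance gives $d_j\le\rho_j(1-d_j-s_j)$, that is, $d_j\le b_j(1-s_j)$. Equality holds under the stated condition. The throughput is $\sum_j(d_j+\gamma s_j)$. ∎

**Proof of Lemma 4.** We uniformize at rate $\Lambda+n$. Besides the arrivals, each server has two clocks. Its *slow clock* has rate $\gamma$ and ends any service there. Its *fast clock* has rate $1-\gamma$ and ends only a dedicated service.

Let $V_r(x)$ be the maximal expected number of admissions in $r$ steps from $x\in\{0,D,S\}^n$, with $V_0=0$. We display the servers under discussion first and write $y$ for the others. We claim that each $V=V_r$ satisfies
$$V(S,y)\le V(D,y)\le V(0,y)\le1+V(D,y), \tag{C.1}$$
$$V(0,S,y)\le V(D,0,y)\quad\text{if the second server is in }H, \tag{C.2}$$
and, at each server $j$ with $b_j\le\gamma$,
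$$V(0,y)-V(S,y)\le1,\qquad V(D,y)-V(S,y)\le1-\gamma. \tag{C.3}$$

Assume these for $V_r$. By (C.1) and (C.2), it is optimal to use an idle dedicated server. We check the inequalities for $V_{r+1}$ event by event. Clocks of servers in $y$ preserve all of them.

*Inequality (C.1).* For the first two inequalities, the system on the right copies the arrival decision of the system on the left. For the third it does the same, except that it rejects when the left system uses the displayed server. The left system then obtains at most $1+V_r(D,y)$. The clocks of the displayed server preserve all three inequalities.

*Inequality (C.2).* The right system copies a rejection or an assignment in $y$. If the left system uses the first server, the right system uses the second, and (C.1) applies. We match the slow clock of each displayed server with the slow clock of the other one in the other system. These events leave both states unchanged or make them equal. The fast clock of the first server leads to $V_r(0,S,y)\le V_r(0,0,y)$, and that of the second changes nothing.

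*Inequality (C.3).* For the second difference, the two systems have the same idle servers, so arrival decisions can be copied. The two clocks of Server $j$ have total rate $1$ and contribute at most $\gamma\cdot0+(1-\gamma)\cdot1$.

For the first difference, the slow clock of Server $j$ gives $0$. A Type $j$ arrival gives at most $1+V_r(D,y)-V_r(S,y)\le2-\gamma$. Every other event gives at most $1$, since the system $(S,y)$ can copy the decision, or reject if Server $j$ is used. The bound is preserved because $b_j\le\gamma$ is equivalent to $\rho_j(1-\gamma)\le\gamma$. This proves the claim.

By (C.1)–(C.3), every maximum in the recursion is attained by an action with properties 1 and 2. Restricting the actions accordingly leaves $V_r$ unchanged. It therefore leaves the optimal throughput $(\Lambda+n)\lim_rV_r/r$ unchanged, and the restricted problem has an optimal stationary policy. ∎

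## Appendix D. Proof of Lemma 6

Let $g$ be the density of $G$, and let $f(w)=\gamma e^{-\gamma(w-\tau)}\mathbf 1\{w\ge\tau\}$. By antisymmetry,
$$\mathbb E\,\Delta(G,\tau+S)=\int_0^\infty\!\!\int_u^\infty\Delta(u,w)\,e^{-\gamma w}\,\psi_u(w)\,dw\,du,$$
where
$$\psi_u(w)=g(u)f(w)e^{\gamma w}-f(u)g(w)e^{\gamma w}.$$
The function $f(w)e^{\gamma w}$ is nondecreasing and $g(w)e^{\gamma w}$ is nonincreasing. Hence $\psi_u$ is nondecreasing. It is also bounded and right-continuous, with $\psi_u(u)=0$. Writing $\psi_u(w)=\int_{(u,w]}d\psi_u(v)$ and applying Fubini's theorem, the inner integral becomes
$$\int_{(u,\infty)}\frac{e^{-\gamma v}}{\gamma}\;\mathbb E\,\Delta(u,v+S)\;d\psi_u(v)\ \ge\ 0 .\qquad∎$$

## Appendix E. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** We enlarge the state space. An entry of a state now specifies the law of the remaining service time at that server, and these times are independent. The permitted entries are a constant $u\ge0$, the law $D$, and the laws $\tau+S$ with $\tau\ge0$. The constant $0$ means idle. A state is *regular* if none of its entries is a positive constant. Newly admitted customers receive $D$ or $S$ as before.

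When time passes and we observe which services have ended, a regular state remains regular, by the memoryless property. The regular states thus carry a finite-horizon Markov decision problem that contains the original one.

Let $U_r(x)$ be the expected value of $\varphi$ under LDF when the state just before arrival $r$ is $x$. Let $W_r(x)$ be the same quantity for the state just after decision $r$. These functions also depend on $(K_1,\dots,K_{r-1})$ and $(K_1,\dots,K_r)$, respectively. They are nondecreasing in those arguments, which we suppress.

LDF uses only the arriving type and the set of idle servers. Conditioning on the remaining service times therefore gives
$$W_r(x_1,\dots,x_n)=\mathbb E\,W_r(X_1,\dots,X_n), \tag{E.1}$$
where the $X_j$ are independent with laws $x_j$ and enter the right side as constants.

We prove the following for $V=W_R,U_R,W_{R-1},\dots,U_1$, in this order, for all regular $y$ and all values of the suppressed arguments.

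- **(P0)** On regular states, $V$ is the minimal expected cost over non-rejecting policies.
- **(P1)** $V(G,y)\le V(S,y)$ for $G\in\{0,D\}$, at any server.
- **(P2)** $V(D,0,y)\le V(0,S,y)$, at any ordered pair of servers.
- **(P3)** $V(u,v+S,y)\le V(v+S,u,y)$ for $0\le u\le v$, at any pair of servers $(h,l)$ with $h<l$.

They hold for $W_R$, which does not depend on the state. In each inequality we speak of the left and the right system.

*Step 1: LDF is optimal at arrival $r$.* Assume (P0)–(P3) for $W_r$, and consider a regular state. If the dedicated server is idle, (P2) shows that it is a best choice. Otherwise every choice creates an entry $S$, and (P3) with $u=v=0$ shows that the idle server with the largest index is a best choice. This proves (P0) for $U_r$. Consequently, on regular states we may bound the left system from above by letting it take any non-rejecting decision.

*Step 2: (P1) and (P2) for $U_r$.* Give both systems the same arriving type.

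In (P1), the left system records a value of $K_r$ no larger than the right system does. If $y$ has an idle server, the left system copies the decision of the right. Otherwise the right system stays in $(S,y)$, and the left ends in $(D,y)$ or $(S,y)$. In both cases (P1) for $W_r$ and monotonicity in $K_r$ give the inequality.

In (P2), both systems record the same $K_r$. An assignment in $y$ is copied, and (P2) for $W_r$ applies. If the right system uses the first server, the left uses the second. The left state is then $(D,G',y)$ and the right state is $(G,S,y)$, with $G,G'\in\{D,S\}$. Two applications of (P1) give the inequality.

*Step 3: (P3) for $U_r$.* Both systems record the same $K_r$. If $u>0$, they have the same idle servers. LDF then takes the same decision for the same type, and (P3) for $W_r$ applies.

Let $u=0$ and $F=v+S$. The left state $(0,F,y)$ and the right state $(F,0,y)$ are regular. Since $p_{r,h}\ge p_{r,l}$, we can couple the arriving types as follows.

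| Left type | Right type | Probability |
|---|---|---|
| $h$ | $l$ | $p_{r,l}$ |
| $l$ | $h$ | $p_{r,l}$ |
| $h$ | $h$ | $p_{r,h}-p_{r,l}$ |
| $j\notin\{h,l\}$ | $j$ | $p_{r,j}$ |

If the right system uses a server in $y$, the left uses the same server. The new entry is the same in both, and (P3) for $W_r$ applies.

Otherwise the right system uses Server $l$ and reaches $(F,G,y)$, with $G\in\{D,S\}$. The left system uses Server $h$ and reaches $(G',F,y)$. By the coupling, $G=D$ implies $G'=D$. Hence (P1) gives
$$W_r(G',F,y)\le W_r(G,F,y).$$
For constants $a,w\ge0$, define
$$\Delta(a,w)=W_r(w,a,y)-W_r(a,w,y).$$
This function is antisymmetric. It is bounded and measurable, since it depends only on the interarrival intervals in which the two services end. By (E.1), property (P3) for $W_r$ is exactly the hypothesis of Lemma 6. The rate of $G$ is $1$ or $\gamma$, so the lemma and (E.1) yield
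$$W_r(G,F,y)\le W_r(F,G,y).$$
This proves (P3) for $U_r$.

*Step 4: from $U_r$ to $W_{r-1}$.* Let $d=t_r-t_{r-1}$. The function $W_{r-1}$ is the expectation of $U_r$ after time $d$ has passed. No decision is taken in between, so (P0) carries over. For the other properties, let the servers in $y$ evolve identically in both systems.

For (P1) and (P2), we use $e^{-d}\le e^{-\gamma d}$ to couple the displayed services so that $D$ has ended whenever $S$ has. The resulting states are equal, or are ordered by (P1) or (P2) for $U_r$.

For (P3), give the service $v+S$ the same duration in both systems. If $u>d$, the left pair becomes $(u-d,\,v-d+S)$. If $u\le d$, it becomes $(0,0)$ or $(0,\,(v-d)^++S)$. In each case the right pair is the reverse of the left pair, so the states are equal or (P3) for $U_r$ applies.

The induction is complete, and (P0) for $U_1$ is the theorem. ∎

**Proof of Corollary 8.** We may assume $H\neq\emptyset$. The servers outside $H$ evolve independently of the routing rule. Condition on all their arrivals and services, and on the arrival times of the merged stream of the types in $H$.

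The customers offered to $H$ now arrive at fixed times. Those overflowing from outside $H$ have Type 0. The others have independent types, with probabilities proportional to $\rho_j$ for $j\in H$. Every routing rule is a non-rejecting policy for the servers of $H$. By Theorem 7, LDF minimizes the conditional expected number of losses in $[0,t]$. Take expectations, divide by $t$ and let $t\to\infty$. ∎

## Appendix F. Proof of Lemma 9

Consider an auxiliary system in which every service at a server of $H_m$ has rate $\gamma$, and let $T'$ be its throughput. The helpers are offered the same customers in both systems. When the numbers of busy helpers are equal, the true system has at least as large a departure rate from them. We can therefore couple the systems so that the true one never has more busy helpers. Together with Lemma 3, this gives
$$T'\le T_m\le\min(\Lambda,C).$$
It thus suffices to prove the inequality for $T'$.

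In the auxiliary system, let $N$ be the number of busy helpers. For $j\notin H_m$, let $Z_j$ indicate that Server $j$ is busy, and put $Z=\sum_{j\notin H_m}Z_j$. The count $N$ decreases at rate $\gamma N$. While $N<m$, it increases at rate
$$A=\sum_{j\in H_m}\rho_j+\sum_{j\notin H_m}\rho_jZ_j .$$
Since $A$ is nondecreasing in the $Z_j$, the chain $((Z_j),N)$ is monotone for the coordinatewise order. Each jump changes one coordinate.

Harris's theorem [13] states that a monotone Markov chain on a finite partially ordered set, all of whose jumps are between comparable states, preserves the property that nondecreasing functions are nonnegatively correlated. Starting from a point mass and letting time tend to infinity, we see that the stationary law has this property.

Define the occupancy, the departure rate and the loss rate by
$$K=N+Z,\qquad \delta=\gamma N+Z,\qquad \ell=A\,\mathbf 1\{N=m\}.$$
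All three are nondecreasing functions of the state. The process $K$ increases at rate $\Lambda-\ell$ and decreases at rate $\delta$, and $T'=\mathbb E\delta=\Lambda-\mathbb E\ell$. With $c=m+\mathbb EZ$, stationarity of $(K-c)^2$ gives
$$T'+\mathbb E[(K-c)(\Lambda-\delta)]=\mathbb E[(K-c)\ell].$$
Since $\ell=0$ unless $N=m$, the right side equals $\operatorname{Cov}(Z,\ell)\ge0$. Moreover,
$$\mathbb E[(K-c)(\Lambda-\delta)]=-(m-\mathbb EN)(\Lambda-T')-\operatorname{Cov}(K,\delta),$$
and $\operatorname{Cov}(K,\delta)\ge0$. Hence $(m-\mathbb EN)(\Lambda-T')\le T'$. Finally, $\mathbb EZ=\sum_{j\notin H_m}b_j$, so $C-T'=\gamma(m-\mathbb EN)$. ∎

## Appendix G. Proof of Theorem 10

*Part 1.* If $\gamma\le b_n$, Lemma 3 gives $T^*\le\sum_jb_j=T_0$. If $\gamma>b_n$, the design $H_1$ has $s_n>0$, and $T_1=T_0+(\gamma-b_n)s_n>T_0$.

*Parts 3 and 4.* Apply Lemma 4 with $H=H_m$. Every helper satisfies $b_j\le\gamma$, so the optimal policy in that lemma is a design with helper set $H_m$. By Corollary 8, its throughput is $T_m$. The case $m=n$ is part 3. By Lemmas 3 and 9,
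$$(T^*-T_m)^2\le(\Lambda-T_m)(C-T_m)\le\gamma T_m .$$

*Part 2.* Put $c_j=1$ for $j<n$ and $c_n=b_n/\gamma\le1$, and let $q_j=\min_{i\ne j}c_i$. Since $\gamma^2\le b_{n-1}b_n$, we have
$$b_jq_j\ge\gamma c_j\qquad\text{for all }j. \tag{G.1}$$
Use the recursion of Appendix C with all actions allowed and terminal reward
$$V_0(x)=-\sum_jc_j\big(\mathbf 1\{x_j=S\}+\gamma\mathbf 1\{x_j=D\}\big).$$
The terminal reward does not affect $\lim_rV_r/r$. We claim that, at every Server $j$,
$$V_r(0,y)-V_r(S,y)\ge c_j,\qquad V_r(D,y)-V_r(S,y)\ge(1-\gamma)c_j. \tag{G.2}$$
This holds for $r=0$. Assume it for $r$.

For the second difference, arrival decisions of the system $(S,y)$ can be copied, and clocks in $y$ preserve the bound. The two clocks of Server $j$ have total rate $1$ and contribute at least $(1-\gamma)c_j$.

For the first difference, the slow clock of Server $j$ gives $0$. At a Type $j$ arrival, the system $(0,y)$ can obtain $1+V_r(D,y)$. By (G.2), the system $(S,y)$ obtains at most $V_r(S,y)+1-q_j$. The difference is thus at least $(1-\gamma)c_j+q_j$. Every other event gives at least $c_j$, by copying. The bound is preserved provided that
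$$\rho_j(q_j-\gamma c_j)\ge\gamma c_j,$$
which is (G.1). This proves (G.2).

Since $c_j=1$ for $j<n$, sending a non-dedicated customer to such a server is never better than rejecting it. Hence $T^*$ is attained by a policy in which only Server $n$ takes non-dedicated customers. As $b_n\le\gamma$, Lemma 4 with $H=\{n\}$ gives $T^*=T_1$. ∎
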